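\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algpseudocode,algorithm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\kmin}{\underline{\kappa}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Jacobi Play in Inter-operator Spectrum Pooling:\\ Exact Convergence Region and Order-Optimal Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mobile operators (OPs) that pool spectrum for device-to-device communication have to agree on their contributions. In Jacobi play, all $N$ OPs move their offers towards their best responses in parallel, OP $i$ using a smoothing parameter $\kappa_i$. Cho, Koufos, J\"antti and Kim derived a sufficient bound on each $\kappa_i$ by linearization. We study the nonlinear dynamic, assuming only that the best response of OP $i$ is a non-increasing function of the opponents' total offer with Lipschitz constant $L_i\le L<1$. We show that constant parameters in $(0,2)$ give convergence in every such game, from every initial point, if and only if $\sum_i \kappa_iL_i/(2-\kappa_i+\kappa_iL_i)<1$. We then give an adaptive choice of parameters in $(0,1]$, in which every OP broadcasts one number per round. Given $L$, it reduces an initial $\ell_1$ error of at most one to $\varepsilon\le1/5$ in $O(\log N+(1-L)^{-1}\log(1/\varepsilon))$ rounds. For a common slope bound $L\ge1/2$, this order is optimal among all deterministic rules with parameters in $[0,1]$, whereas constant parameters that always converge need $\Omega(N(1-L)^{-1}\log(1/\varepsilon))$ rounds when $N\ge5$.
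\end{abstract}

\section{Introduction}
Direct device-to-device (D2D) links between subscribers of different mobile operators (OPs) need spectrum that all of these OPs may use. Under co-primary sharing, each OP places part of its licensed band in a common pool. The OPs compete and keep their utilities private, so the contributions are settled by an exchange of offers. Such a negotiation should reach the Nash equilibrium (NE) whatever the opening offers are, and it should do so in few rounds.

The two-OP problem was treated in \cite{Cho2015}. Cho, Koufos, J\"antti and Kim \cite{Cho2016} extended the model to $N$ OPs. They observed that parallel best responses may oscillate, and proposed Jacobi play (JP), where the step of OP $i$ towards its best response is scaled by a smoothing parameter $\kappa_i^{(t)}$. Their main result \cite[Prop.~8]{Cho2016} is that JP converges when the best-response slopes $J_i$ lie in $(-1,0)$ and
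\begin{equation}\label{eq:old}
0<\kappa_i^{(t)}<\frac{2}{1+(N-1)|J_i|}\qquad\text{for all } i,t.
\end{equation}
The proof locates the eigenvalues of the Jacobian, so it establishes local stability. Indeed, if $J_i$ is evaluated at the NE or at the current offers, JP can cycle under \eqref{eq:old}, as we show in Section~\ref{sec:num}. The bound also forces steps of order $1/N$.

Related dynamics have a long history in oligopoly theory. The exact local stability condition for partial adjustment is known, see \cite{Bischi} and \cite[Lemma~5]{Cho2016}. Global convergence has been proved for fictitious play \cite{Thorlund}, whose steps vanish, and for continuous-time adjustment with player-specific speeds \cite{Ghosh}. For Tullock contests, \cite{Elkind} analyzes a common discrete step and shows that it has to be $O(1/N)$.

The closest global results come from symmetric neural networks. Energy functions give gain conditions that exclude cycles under parallel updates, both without damping \cite{Marcus} and with it \cite{Wang}. In games, the same function is the best-response potential of \cite{Dubey}; see \cite{Kukushkin} for its history. This method already gives convergence under our condition for constant $\kappa_i\le1$, and we claim no novelty for that case. However, it needs the new offer to be a convex combination of the old offer and the best response. It therefore does not cover the values $\kappa_i>1$, which \eqref{eq:old} admits.

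The NE can also be found by reducing the game to one equation in the total contribution \cite{Szidarovszky} and bisecting. That procedure is fast, but the players answer questions about hypothetical totals instead of improving their offers against those on the table. We ask what can be achieved within JP itself, through the smoothing parameters alone.

For non-increasing best responses with Lipschitz constants $L_i\le L<1$, without any differentiability, our contributions are the following.
\begin{itemize}
\item The exact region of constant parameters in $(0,2)^N$ that guarantee global convergence is determined (Proposition~\ref{prop:exact}). Sufficiency is proved with a linear rate. It extends to time-varying parameters that stay uniformly inside the region, provided no OP passes directly from a parameter above one to a parameter below one (Proposition~\ref{prop:suff}).
\item An adaptive choice of parameters in $(0,1]$ is proposed. Given $L$ and a bound $R$ on the initial $\ell_1$ error, it reaches error $\varepsilon\le R$ in $\lceil 50\ln N+400(1-L)^{-1}\ln(20R/\varepsilon)\rceil$ rounds (Proposition~\ref{prop:fast}).
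\item For $L\ge1/2$, $R=1$ and $\varepsilon\le1/5$, this is optimal up to an absolute constant among deterministic rules with parameters in $[0,1]$. Under \eqref{eq:old} with $|J_i|=L$, and for every constant choice that always converges, the worst-case number of rounds grows at least linearly in $N$ (Proposition~\ref{prop:lower}).
\end{itemize}

Section~\ref{sec:model} sets out the model and the problem. Section~\ref{sec:game} collects the properties of the game that we need. Section~\ref{sec:conv} contains the convergence conditions, the algorithm and the lower bounds. Section~\ref{sec:num} works through three examples, and Section~\ref{sec:concl} concludes. All propositions and lemmas are proved in the Appendix.

\section{System model and problem formulation}\label{sec:model}
\subsection{System model}
There are $N\ge2$ OPs. OP $i$ offers a fraction $\beta_i$ of its band, chosen from a non-empty closed interval $S_i\subseteq[0,1]$ that encodes its rate constraints. We write $\bb=(\beta_1,\dots,\beta_N)$ for the profile, $\beta=\sum_i\beta_i$ for the pool size, and $\beta_{-i}=\beta-\beta_i$. The utility $U_i(\beta_i,\beta_{-i})$ has a unique maximizer $r_i(\beta_{-i})$ in $S_i$, called the best response. Our standing assumption is that, for some $L_i\in(0,1)$,
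\begin{equation}\label{eq:slope}
0\le r_i(y)-r_i(y')\le L_i\,(y'-y)\qquad\text{for all feasible } y\le y'.
\end{equation}
Let $\mathcal C(L_1,\dots,L_N)$ be the class of these games, and let $\mathcal C_N(L)=\mathcal C(L,\dots,L)$. Throughout, $L=\max_iL_i$ and $\mu=1-L$.

\begin{lemma}\label{lem:smooth}
Suppose that $U_i(x,y)$ is $C^2$ on the feasible rectangle, with $\partial_{xx}U_i<0$ and $J_i=-\partial_{xy}U_i/\partial_{xx}U_i\in[-L_i,0]$. Then \eqref{eq:slope} holds, whether or not the box constraints bind.
\end{lemma}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

The weighted sum and proportional fair utilities of \cite{Cho2016} have the form $f_i(\beta_i)+g_i(\beta)$. If $f_i,g_i$ are $C^2$ on the feasible set with $f_i''<0$ and $g_i''\le0$, then $J_i=-g_i''/(f_i''+g_i'')\in(-1,0]$, and compactness provides $L_i<1$.

\subsection{Problem formulation}
Let $d_i=r_i(\beta_{-i})-\beta_i$ be the change that OP $i$ desires. One round of JP is
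\begin{equation}\label{eq:JP}
\beta_i^{(t+1)}=\Pi_{S_i}\big(\beta_i^{(t)}+\kappa_i^{(t)}d_i^{(t)}\big),\qquad i=1,\dots,N,
\end{equation}
where $\Pi_{S_i}$ is the projection onto $S_i$. For $\kappa_i^{(t)}\in[0,1]$ the projection is inactive. If, in addition, $U_i$ is concave in $\beta_i$, the new offer is at least as good for OP $i$ as the old one against the standing offers of its opponents.

We address two questions. Which parameters make \eqref{eq:JP} converge on the whole class? How few rounds suffice when the parameters may depend on the best responses seen so far?

\section{Non-cooperative game model}\label{sec:game}
\subsection{Existence and uniqueness of NE}
Let $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Given a NE $\bb^*$, define
\[
e=\bb-\bb^*,\qquad \sigma=\sum_ie_i,\qquad E^\pm=\sum_i(e_i)_\pm,\qquad D^\pm=\sum_i(d_i)_\pm,\qquad D=D^+-D^-.
\]
Keeping separate totals of upward and downward deviations is a device from the Cournot stability literature, cf.\ \cite{Thorlund}. Uniqueness under \eqref{eq:slope} is also classical; we need it in a quantitative form.

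\begin{lemma}\label{lem:unique}
The NE exists and is unique. At every profile there are $\lambda_i\in[0,L_i]$ such that
\begin{equation}\label{eq:secant}
e_i+d_i=\lambda_i(e_i-\sigma),\qquad i=1,\dots,N.
\end{equation}
Moreover, $\frac{\mu}{2}\|e\|_1\le\|d\|_1\le N\|e\|_1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:unique}.\end{proof}

\subsection{Potential representation}
The next lemma is the construction behind \cite{Marcus,Dubey}, written with convex conjugates so that flat pieces of $r_i$ are allowed. A function $\psi$ is $m$-strongly convex if $\psi(x)-mx^2/2$ is convex.

\begin{lemma}\label{lem:psi}
If $r_i$ satisfies \eqref{eq:slope}, there is a $1/L_i$-strongly convex function $\psi_i:\mathbb R\to\mathbb R$ such that, for every feasible $y$, the point $r_i(y)$ minimizes $\psi_i(x)+yx$ over $x\in\mathbb R$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:psi}.\end{proof}

\begin{remark}
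Every $S_i$-valued function satisfying \eqref{eq:slope} is therefore the best response for a concave pooling utility, namely $U_i=[\beta_i^2/2-\psi_i(\beta_i)]-\beta^2/2$. We may thus specify a game by its best responses.
\end{remark}

\section{Convergence of Jacobi play}\label{sec:conv}
We first settle when JP converges globally. We then choose the parameters adaptively and show that the resulting speed has the best possible order.

\subsection{Sufficient condition for global convergence}
For $\kappa\in(0,2)$ define the increasing function
\[
\theta_i(\kappa)=\frac{\kappa L_i}{2-\kappa+\kappa L_i}\in(0,1).
\]

\begin{proposition}\label{prop:suff}
Consider a game in $\mathcal C(L_1,\dots,L_N)$, and let $\eta\in(0,1)$ and $\kmin\in(0,1]$. Suppose that, for all $i$ and $t$,
\begin{enumerate}
\item[(i)] $\kmin\le\kappa_i^{(t)}\le2-\kmin$;
\item[(ii)] $\sum_j\theta_j(\kappa_j^{(t)})\le1-\eta$;
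\item[(iii)] if $\kappa_i^{(t)}>1$, then $\kappa_i^{(t+1)}\ge1$.
\end{enumerate}
Then, from every initial profile,
\[
\|\bb^{(t)}-\bb^*\|_1\le C\,(1-\eta\kmin\mu)^{t/2},
\]
where $C$ depends only on the game, $\eta$ and $\kmin$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:suff}.\end{proof}

Condition (iii) holds automatically for constant parameters. It also holds for arbitrary parameters in $(0,1]$, the range used by the algorithm of \cite{Cho2016}. The difficulty with $\kappa_i>1$ is that overshooting the best response can raise the potential. The proof replaces $\psi_i$, for each OP that has just overshot, by a minorant that also depends on the opponents' offers.

\subsection{Necessary and sufficient condition for global convergence}
\begin{proposition}\label{prop:exact}
Let $\kappa_1,\dots,\kappa_N\in(0,2)$ be constant. JP converges to the NE in every game of $\mathcal C(L_1,\dots,L_N)$, from every initial profile, if and only if
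\begin{equation}\label{eq:exact}
\sum_{i=1}^N\frac{\kappa_iL_i}{2-\kappa_i+\kappa_iL_i}<1.
\end{equation}
If \eqref{eq:exact} fails, some game of the class has a cycle of period two.
\end{proposition}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\begin{remark}
Inequality \eqref{eq:exact} is the local condition of \cite{Bischi,Cho2016} evaluated at the steepest slopes. Thus nonlinear best responses and box constraints cause no loss in the admissible region. With $|J_i|=L_i$, the bound \eqref{eq:old} is the stronger requirement that every summand be below $1/N$.
\end{remark}

\subsection{Proposed distributed algorithm}
Small steps are needed only to prevent the pool size from overshooting. Changes in opposite directions cancel in the pool and need no damping. We therefore limit the net change to a radius $\Delta>0$. Put
\begin{equation}\label{eq:ration}
\kappa^+=\min\Big\{1,\frac{D^-+\Delta}{D^+}\Big\},\qquad
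\kappa^-=\min\Big\{1,\frac{D^++\Delta}{D^-}\Big\},\qquad
\kappa_i=\begin{cases}\kappa^+,&d_i\ge0,\\ \kappa^-,&d_i<0,\end{cases}
\end{equation}
where a fraction with zero denominator is $+\infty$. The side with the smaller total demand plays its best response, and the other side is rationed proportionally. All parameters lie in $(0,1]$, and the pool size changes by $\sgn(D)\min(|D|,\Delta)$.

We measure progress by
\[
H=\max(E^+,E^-)+|\sigma|,\qquad\text{which satisfies}\qquad \tfrac12\|e\|_1\le H\le2\|e\|_1.
\]
Call a round a \emph{search round} if $\sigma D<0$ and $|D|>\Delta$. In such a round the pool size moves by exactly $\Delta$ in the direction of its equilibrium value. Primes denote values after the round.

\begin{lemma}\label{lem:round}
A round with parameters \eqref{eq:ration} has the following properties.
\begin{enumerate}
\item[(a)] $H'\le H+2\Delta$. If it is not a search round, then $H'\le(1-\mu/2)H+2\Delta$.
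\item[(b)] If it is a search round and $|\sigma|\ge\Delta$, then $H'\le H-\Delta$.
\item[(c)] If it is a search round, then $H'\le(1-\mu/2)H+N|\sigma|+\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:round}.\end{proof}

The sign of $D$ may point away from the equilibrium pool size, as in binary search with lies \cite{Rivest}. By (a), however, each such round contracts the error, up to a term controlled by the radius. Algorithm~\ref{alg} exploits this. It shrinks the radius after a reversal of direction and enlarges it otherwise, an idea going back to \cite{Kesten,Jayant}, and it keeps the radius below a decaying cap $B_t$. Every OP sends one number per round and can compute all new offers from the broadcasts, so no central entity is needed.

\begin{algorithm}[h]
\caption{Rationed Jacobi play}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\mu=1-L$, an error bound $R>0$, opening offers $\bb^{(0)}$
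\State Let $B_t=\frac{\mu R}{20}\exp(-\mu t/400)$; set $\Delta_0=B_0$ and $\chi_0=1$
\For{$t=0,1,2,\dots$}
\State Every OP $i$ broadcasts $d_i^{(t)}$
\State $\chi_{t+1}\leftarrow1$ if $\sum_id_i^{(t)}\ge0$, and $\chi_{t+1}\leftarrow-1$ otherwise
\If{$\chi_{t+1}=\chi_t$}
\State $\Delta_{t+1}\leftarrow\min(\frac32\Delta_t,B_{t+1})$
\Else
\State $\Delta_{t+1}\leftarrow\frac12\Delta_t$
\EndIf
\State Apply \eqref{eq:JP} with the parameters \eqref{eq:ration} for $\Delta=\Delta_{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:fast}
For every game in $\mathcal C_N(L)$ and every initial profile with $\|\bb^{(0)}-\bb^*\|_1\le R$, Algorithm~\ref{alg} satisfies
\[
\|\bb^{(t)}-\bb^*\|_1\le20\,R\,N^{\mu/8}\exp(-\mu t/400),\qquad t\ge0.
\]
In particular, the error is at most $\varepsilon$ for all $t\ge50\ln N+\frac{400}{\mu}\ln\frac{20R}{\varepsilon}$.
\end{proposition}
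\begin{proof}See Appendix~\ref{app:fast}.\end{proof}

\begin{remark}
The choice $R=N$ is always valid. If $L$ is unknown, fix $\varepsilon\in(0,1)$ and run stages $j=1,2,\dots$, stopping as soon as $\|d\|_1\le\varepsilon$. Stage $j$ restarts Algorithm~\ref{alg} from the current offers, with $R=N$ and with $2^{-j}$ in place of $\mu$, for $\lceil450\cdot2^j\ln(20N^2/\varepsilon)\rceil$ rounds. The first stage with $2^{-j}\le\mu$ ends with $\|e\|_1\le\varepsilon/N$, and hence with $\|d\|_1\le\varepsilon$ by Lemma~\ref{lem:unique}. The total number of rounds is $O(\mu^{-1}\log(N/\varepsilon))$.
\end{remark}

\subsection{Optimality}
A \emph{smoothing rule} chooses $\kappa^{(t)}\in[0,1]^N$ deterministically from $N$, $L$, $\varepsilon$, the strategy sets, and all offers and best responses up to and including round $t$. Let $T^*(N,L,\varepsilon)$ be the least $T$ for which some smoothing rule guarantees $\|e^{(t)}\|_1\le\varepsilon$ for all $t\ge T$, in every game of $\mathcal C_N(L)$ and from every initial profile with $\|e^{(0)}\|_1\le1$.

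\begin{proposition}\label{prop:lower}
Let $1/2\le L<1$ and $0<\varepsilon\le1/5$.
\begin{enumerate}
\item[(a)] With absolute implied constants,
\[
T^*(N,L,\varepsilon)=\Theta\Big(\log N+\frac{\log(1/\varepsilon)}{1-L}\Big),
\]
and Algorithm~\ref{alg} attains this order. Explicitly, $T^*\ge\frac1{2\mu}\ln\frac1\varepsilon$, and $T^*\ge\log_2\frac{N-2}{24}$ for $N\ge3$.
\item[(b)] Let $N\ge5$. Take either constant parameters in $(0,2)$ for which JP converges globally throughout $\mathcal C_N(L)$, or any parameters obeying \eqref{eq:old} with $|J_i|=L$. Then in some game of $\mathcal C_N(L)$, from an initial profile with $\|e^{(0)}\|_1=1$, JP needs at least $\frac{N-1}{8\mu}\ln\frac1\varepsilon$ rounds to reach error $\varepsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Numerical illustration}\label{sec:num}
The following examples can be checked by hand. In all of them $S_i=[0,1]$.

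\subsection{Asymmetric operators}
Let $(L_1,L_2,L_3)=(0.9,0.9,0.2)$. Plain best responses violate \eqref{eq:exact}, and \eqref{eq:old} with $|J_i|=L_i$ requires $\kappa_1,\kappa_2<5/7$. For $(\kappa_1,\kappa_2,\kappa_3)=(0.8,0.8,1.2)$, the sum in \eqref{eq:exact} is $\frac38+\frac38+\frac3{13}=\frac{51}{52}$. This mixture of damping and overshooting therefore converges globally.

\subsection{Local slopes do not suffice}
Let $N=4$ and $r_i(y)=\frac12-g(y-\frac32)$. Here $g$ is smooth and odd, $0<g'<1$, $g(0.3)=0.1$, and $g'=0.1$ both at $0$ and on $[0.3,\infty)$. With $\kappa_i=1$, the common offers $0.6$ and $0.4$ alternate forever. The slope is $-0.1$ at both profiles and at the NE, so \eqref{eq:old} holds at all three. Slopes at the NE and along the trajectory thus cannot replace the bounds \eqref{eq:slope}.

\subsection{The switching condition cannot be dropped}
Let $N=2$, and use the coordinates $10(\beta_1-\frac12)$ and $-10(\beta_2-\frac12)$. In these coordinates let both best responses be the odd function $f$ that vanishes on $[0,1]$, rises linearly to $f(3)=7/4$, and is constant afterwards. Then $L=7/8$. If the OPs move in turn, the successive offers can follow the periodic sequence $-4,-1,3,4,1,-3,\dots$, with the parameters $7/4$, $20/11$, $8/5$ repeating.

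Now let the waiting OP use a small parameter $\delta>0$ instead of zero. Its offer drifts by $O(\delta)$, and a change of $O(\delta)$ in its next parameter puts it exactly on its next term of the sequence. For small $\delta$, conditions (i) and (ii) of Proposition~\ref{prop:suff} hold with suitable $\kmin$ and $\eta$, yet JP does not converge.

\section{Conclusions}\label{sec:concl}
For pooling games with non-increasing best responses whose Lipschitz constants are below one, the linear stability test at the steepest slopes is the exact global test for constant smoothing parameters in $(0,2)$. Rationing the net change of the pool reduces the worst-case dependence on the number of OPs from a factor $N$ to an additive $\log N$. For $L\ge1/2$, no deterministic rule with parameters in $[0,1]$ has a better order. We have not optimized the constants in Proposition~\ref{prop:fast}, so the proved gain in speed concerns large $N$. The optimal number of rounds when adaptive parameters may exceed one is left open.

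\appendix
\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
Let $y<y'$, $w=r_i(y)$ and $w'=r_i(y')$. Adding the two first-order optimality inequalities gives
\[
\big(\partial_xU_i(w,y)-\partial_xU_i(w',y')\big)(w-w')\ge0.
\]
By the mean value theorem, the first factor equals $\partial_{xx}U_i\cdot[(w-w')-|J_i|(y'-y)]$, with the derivatives taken at an intermediate point. Hence $(w-w')^2\le|J_i|(y'-y)(w-w')$, which implies \eqref{eq:slope}.

\subsection{Proof of Lemma~\ref{lem:unique}}\label{app:unique}
A NE $\bb^*$ exists by Brouwer's theorem. We have $e_i+d_i=r_i(\beta_{-i})-r_i(\beta^*_{-i})$ and $\beta_{-i}-\beta_{-i}^*=\sigma-e_i$. So \eqref{eq:slope} gives \eqref{eq:secant}, that is, $d_i=-(1-\lambda_i)e_i-\lambda_i\sigma$. In particular $|d_i|\le\|e\|_1$.

Suppose $\sigma\ge0$; the other case is symmetric. Then $d_i\le-\mu e_i$ whenever $e_i>0$. Thus $\|d\|_1\ge\mu E^+\ge\frac\mu2\|e\|_1$. At any NE $d=0$, so $e=0$, which proves uniqueness.

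\subsection{Proof of Lemma~\ref{lem:psi}}\label{app:psi}
Extend $r_i$ continuously to $\mathbb R$, with slope $-L_i$ outside the feasible interval. The function $A(z)=\int_0^zr_i(-s)\,ds$ is convex, and its derivative is $L_i$-Lipschitz and maps onto $\mathbb R$. Its conjugate $\psi_i(x)=\sup_z(xz-A(z))$ is therefore finite everywhere. The conjugate of a convex function with $L_i$-Lipschitz derivative is $1/L_i$-strongly convex \cite[Prop.~12.60]{RW}. Finally, $\psi_i(x)+yx\ge-A(-y)$, with equality at $x=A'(-y)=r_i(y)$.

\subsection{Proof of Proposition~\ref{prop:suff}}\label{app:suff}
Since best responses are feasible, an active projection in \eqref{eq:JP} amounts to replacing a parameter $\kappa>1$ by one in $[1,\kappa]$. This preserves (i)--(iii). We may thus assume that the move of OP $i$ is $u_i=\kappa_id_i$.

\emph{Lyapunov function.} Write $x_i=\beta_i$, $y_i=\beta_{-i}$ and $w_i=r_i(y_i)$. By Lemma~\ref{lem:psi},
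\begin{equation}\label{eq:growth}
\psi_i(\xi)+y_i\xi\ge\psi_i(w_i)+y_iw_i+\frac{(\xi-w_i)^2}{2L_i},\qquad\xi\in\mathbb R.
\end{equation}
Taking $\xi=x_i$ shows that
\[
\varphi_i:=\psi_i(w_i)+y_id_i+\frac{d_i^2}{2L_i}\le\psi_i(x_i).
\]
At time $t$, put $\Psi_i=\varphi_i$ if $t\ge1$ and $\kappa_i^{(t-1)}>1$, and put $\Psi_i=\psi_i(x_i)$ otherwise. Let $\zeta_i=\Psi_i-\varphi_i\ge0$, and define
\[
Q(\bb)=\sum_{i<j}\beta_i\beta_j,\qquad \Phi=Q(\bb)+\sum_i\Psi_i,\qquad \Phi^*=Q(\bb^*)+\sum_i\psi_i(\beta_i^*).
\]
Primes denote time $t+1$. With $q_i=y_i'-y_i=\sum_{j\ne i}u_j$, we have $Q'-Q=\sum_i(y_i+q_i/2)u_i$.

\emph{One OP.} Drop the index $i$, except on $L_i$. We claim that
\begin{equation}\label{eq:one}
\Psi'-\Psi+\Big(y+\frac q2\Big)u\le\frac{|u||q|}{2}-\frac{\kappa(2-\kappa)}{2L_i}d^2-\kmin\zeta.
\end{equation}

Let $\kappa\le1$. Then $\Psi'=\psi(x')$, and strong convexity gives
\[
\psi(x')+yx'\le(1-\kappa)(\psi(x)+yx)+\kappa(\psi(w)+yw)-\frac{\kappa(1-\kappa)}{2L_i}d^2.
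\]
Here $\psi(w)+yw=\varphi+yx-d^2/(2L_i)$. Also $(1-\kappa)\psi(x)=(1-\kappa)\Psi$, because by (iii) $\kappa<1$ implies $\Psi=\psi(x)$. Hence $\Psi'+yu\le\Psi-\kappa\zeta-\kappa(2-\kappa)d^2/(2L_i)$, and \eqref{eq:one} follows.

Let $\kappa>1$. Then $\Psi'=\varphi'$. Put $p=w'-w$, so that $w-x'=(1-\kappa)d$ and $d'=p+(1-\kappa)d$. Inequality \eqref{eq:growth} at time $t+1$, with $\xi=w$, yields
\[
\varphi'\le\psi(w)+y'(w-x')+\frac{d'^2-p^2}{2L_i}
=\varphi-yu+(1-\kappa)d\Big(q+\frac p{L_i}\Big)-\frac{\kappa(2-\kappa)}{2L_i}d^2.
\]
By \eqref{eq:slope}, $q+p/L_i=\tau q$ for some $\tau\in[0,1]$. The left side of \eqref{eq:one} is therefore at most
\[
\Big(\frac\kappa2+(1-\kappa)\tau\Big)dq-\frac{\kappa(2-\kappa)}{2L_i}d^2-\zeta.
\]
The coefficient of $dq$ lies in $[1-\kappa/2,\kappa/2]\subseteq[0,\kappa/2]$. This proves \eqref{eq:one}.

\emph{All OPs.} Write $\theta_i=\theta_i(\kappa_i)$. Then
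\[
\frac{u_i^2}{\theta_i}=u_i^2+\frac{\kappa_i(2-\kappa_i)}{L_i}d_i^2\ge\frac{\kmin\,d_i^2}{L_i}.
\]
By the Cauchy--Schwarz inequality and (ii), $\|u\|_1^2\le(1-\eta)\sum_iu_i^2/\theta_i$. Summing \eqref{eq:one} and using $|q_i|\le\|u\|_1-|u_i|$, we get
\begin{equation}\label{eq:descent}
\Phi'-\Phi\le\frac12\|u\|_1^2-\frac12\sum_i\frac{u_i^2}{\theta_i}-\kmin\sum_i\zeta_i\le-\eta\kmin W,
\qquad W:=\sum_i\Big(\frac{d_i^2}{2L_i}+\zeta_i\Big).
\end{equation}
Both possible expressions for $\Psi_i$ are continuous functions of the profile, so $|\Phi|$ is bounded by a constant depending only on the game. Hence $d^{(t)}\to0$, and $\bb^{(t)}\to\bb^*$ by Lemma~\ref{lem:unique}. Both expressions equal $\psi_i(\beta_i^*)$ at the NE, so $\Phi^{(t)}$ decreases to $\Phi^*$.

\emph{Rate.} Inequality \eqref{eq:growth} with $\xi=\beta_i^*$, and an expansion of $Q$, give
\[
\psi_i(\beta_i^*)\ge\varphi_i+y_ie_i+\frac{2d_ie_i+e_i^2}{2L_i},\qquad
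Q(\bb^*)=Q(\bb)-\sum_iy_ie_i+\frac12\Big(\sigma^2-\sum_ie_i^2\Big).
\]
Consequently
\[
\Phi-\Phi^*\le\sum_i\Big(\zeta_i-\frac{2d_ie_i+(1-L_i)e_i^2}{2L_i}\Big)\le\sum_i\Big(\zeta_i+\frac{d_i^2}{2L_i(1-L_i)}\Big)\le\frac W\mu.
\]
With \eqref{eq:descent}, this shows $\Phi'-\Phi^*\le(1-\eta\kmin\mu)(\Phi-\Phi^*)$. Since $\Phi'\ge\Phi^*$, \eqref{eq:descent} also gives $\frac12\eta\kmin\|d\|_2^2\le\Phi-\Phi^*$. The bound $\|e\|_1\le2\sqrt N\|d\|_2/\mu$ from Lemma~\ref{lem:unique} completes the proof.

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}
Sufficiency follows from Proposition~\ref{prop:suff}. If \eqref{eq:exact} fails, then by continuity there are $\lambda_i\in(0,L_i]$ for which the numbers $\vartheta_i=\kappa_i\lambda_i/(2-\kappa_i+\kappa_i\lambda_i)$ sum to one. Take $S_i=[0,1]$ and
\[
r_i(y)=\Pi_{[0,1]}\Big(\frac12-\lambda_i\Big(y-\frac{N-1}2\Big)\Big),
\]
so that $\beta_i^*=1/2$. At the profile with $e_i=\vartheta_i/2$ we have $\sigma=1/2$, and the projection in $r_i$ is inactive. Therefore
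\[
e_i+\kappa_id_i=\tfrac12\big[(1-\kappa_i+\kappa_i\lambda_i)\vartheta_i-\kappa_i\lambda_i\big]=-\vartheta_i/2.
\]
This profile is feasible, and by symmetry the next round returns to the first one.

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}
By symmetry, assume that either $\sigma>0$, or $\sigma=0$ and $D\ge0$. Let $V=\max(E^+,E^-)$. Then $V=E^+\ge H/2$ and $E^-=V-\sigma$. By \eqref{eq:secant},
\[
e_i'=(1-\kappa_i)e_i+\kappa_i\lambda_i(e_i-\sigma).
\]
If $e_i\le0$, then $e_i'\le0$. If $e_i>0$, then $d_i<0$, so $\kappa_i=\kappa^-$ and $e_i'\le(1-\mu\kappa^-)e_i$. Since $V'=(E^+)'+(\sigma')_-$, we obtain
\begin{equation}\label{eq:Hstep}
H'\le(1-\mu\kappa^-)V+(\sigma')_-+|\sigma'|.
\end{equation}
From $|\sigma'-\sigma|\le\Delta$ and $\sigma\ge0$ we get $(\sigma')_-+|\sigma'|\le\sigma+2\Delta$. Outside search rounds $D\ge-\Delta$, so $\kappa^-=1$. This proves (a).

In a search round $\sigma'=\sigma-\Delta$, and (b) follows from \eqref{eq:Hstep}.

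In a search round we also have $\kappa^+=1$. Thus $e_i'\ge e_i+d_i=\lambda_i(e_i-\sigma)$ for every $i$, and $(E^-)'\le LE^-+NL\sigma$. Hence
\[
V'=(E^-)'+(\sigma')_+\le L(V-\sigma)+NL\sigma+\sigma\le(1-\mu)V+N\sigma.
\]
Adding $|\sigma'|\le\sigma+\Delta$ gives (c).

\subsection{Proof of Proposition~\ref{prop:fast}}\label{app:fast}
Set
\[
M=\frac{200}\mu\ge200,\qquad \alpha=\frac\mu8=\frac{25}M,\qquad\gamma=\frac\mu{400}=\frac1{2M}.
\]
Unprimed symbols refer to time $t$ and primed symbols to time $t+1$. The round between these times uses the radius $\Delta'$, and $B'=B\exp(-\gamma)$. By induction, $\Delta\le B$ and $\Delta/2\le\Delta'\le3\Delta/2$.

\emph{Step 1: a potential for the search.} Define
\[
z=-\frac{\chi\sigma}{\Delta},\qquad Y=\Delta F(z),\qquad
F(z)=\begin{cases}4z^2,&z<-1,\\ 1,&-1\le z\le0,\\ \frac74\max(1,z^2),&z>0.\end{cases}
\]
With $m=\max(|\sigma|,\Delta)$ we have
\begin{equation}\label{eq:Y}
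m\le m^2/\Delta\le Y\le4m^2/\Delta.
\end{equation}
Let $c=\Delta'/\Delta\in[\frac12,\frac32]$. Then $m'\le|\sigma|+\Delta'\le(1+c)m$, so in every round
\begin{equation}\label{eq:18}
Y'\le\frac{4(1+c)^2}{c}\,Y\le18Y.
\end{equation}

In a search round, $\chi'=-\sgn\sigma$ and $z'=|\sigma|/\Delta'-1>-1$. Moreover $z\ne0$, and $\chi'=\chi$ exactly when $z>0$. There are four possibilities.
\begin{itemize}
\item If $-1\le z<0$, then $\Delta'=\Delta/2$ and $z'\le1$. So $Y'\le\frac78\Delta=\frac78Y$.
\item If $z<-1$, then $\Delta'=\Delta/2$ and $1<z'<2|z|$. So $Y'\le\frac72\Delta z^2=\frac78Y$.
\item If $z>0$ and $|\sigma|\le\Delta'$, then $Y'=\Delta'\le\frac32\Delta\le\frac67Y$.
\item If $z>0$ and $|\sigma|>\Delta'$, then $Y'\le\frac74\sigma^2/\Delta'\le(\Delta/\Delta')Y$. Here either $\Delta'=\frac32\Delta$, which gives $Y'\le\frac23Y$, or $\Delta'=B'$.
\end{itemize}
Call a search round \emph{capped} if $z>0$ and $|\sigma|>\Delta'=B'$. We have shown that
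\begin{equation}\label{eq:search}
Y'\le\exp(\gamma)Y\ \text{ in capped rounds},\qquad Y'\le\tfrac78Y\ \text{ in all other search rounds}.
\end{equation}

\emph{Step 2: the invariant.} Put
\[
Z=\max\Big(\frac YB,\frac1N\Big),\qquad G=\frac{HZ^\alpha}{B}.
\]
We prove by induction that $G\le M$. First observe that
\begin{equation}\label{eq:five}
|\sigma|\le MB\quad\Longrightarrow\quad\frac\Delta B\,Z^\alpha\le5.
\end{equation}
Indeed, with $\delta=\Delta/B\le1$, \eqref{eq:Y} gives $Z\le4M^2/\delta$. Hence $\delta Z^\alpha\le(2M)^{2\alpha}=(400/\mu)^{\mu/4}\le400^{1/4}<5$, because $\mu\ln(400/\mu)$ increases on $(0,1]$.

At time zero, $\Delta=B$, $MB=10R$, $|\sigma|\le R$ and $H\le2R$. So \eqref{eq:five} gives $G\le10R/B=M$.

Assume now that $G\le M$. Then $|\sigma|\le MB$: if $|\sigma|\ge B$, then $Z\ge1$ by \eqref{eq:Y}, and so $|\sigma|\le H\le MB$. Thus \eqref{eq:five} applies. We show $G'\le M$ in three cases, which together cover all rounds.

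\emph{Case 1: the round is not a search round, or $Z<8/(7N)$.} Outside search rounds, use Lemma~\ref{lem:round}(a) and $2\Delta'Z^\alpha/B\le15$. In a search round with $Z<8/(7N)$, we have $Z<1$ and $N|\sigma|\le NY\le\frac87B$; use Lemma~\ref{lem:round}(c) and $\Delta'\le B$. In either event
\[
\frac{H'Z^\alpha}B\le\Big(1-\frac\mu2\Big)M+15=M-85.
\]
By \eqref{eq:18}, $Z'\le18\exp(\gamma)Z$. Since $\gamma(1+\alpha)\le1/M$ and $25\ln18<73$,
\[
G'\le(M-85)\,18^\alpha\exp\big(\gamma(1+\alpha)\big)\le M\exp\Big(\frac{-85+73+1}{M}\Big)<M.
\]

\emph{Case 2: a search round that is not capped, with $Z\ge8/(7N)$.} By \eqref{eq:search} and $1/N\le\frac78Z$, we have $Z'\le\frac78\exp(\gamma)Z$. If $|\sigma|\ge\Delta'$, then $H'\le H$ by Lemma~\ref{lem:round}(b). Otherwise $-1<z'<0$, so $Y'=\Delta'\le B'$ and $Z'\le1$, while $H'\le H+2B'$ by Lemma~\ref{lem:round}(a). In both situations, using $25\ln(8/7)>3.3$,
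\[
G'\le\frac{H(Z')^\alpha}{B'}+2\le M\exp\Big(-\frac{2.3}M\Big)+2\le M-0.3+\frac{2.3^2}{2M}<M.
\]

\emph{Case 3: a capped round.} Lemma~\ref{lem:round}(b) gives $H'\le H-B'$. Also $Z'\ge\Delta'/B'=1$ by \eqref{eq:Y}, and $Z'\le\exp(2\gamma)Z$ by \eqref{eq:search}. Since $\gamma(1+2\alpha)\le5/(8M)$,
\[
G'\le\frac{H(Z')^\alpha}{B'}-1\le M\exp\Big(\frac5{8M}\Big)-1<M.
\]

\emph{Step 3: conclusion.} As $Z\ge1/N$, the invariant gives
\[
\|e^{(t)}\|_1\le2H\le2MB_tN^\alpha=20RN^{\mu/8}\exp(-\mu t/400).
\]

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\emph{Dependence on $\varepsilon$.} Let two OPs, labelled 1 and 2, have $S_i=[0,1]$ and $r_i(y)=\frac12-L(y-\frac12)$. Let all others have $S_i=\{0\}$. Start from $\beta_1=1$ and $\beta_2=0$, so that $\|e^{(0)}\|_1=1$. Suppose that the two OPs use parameters in $[0,\bar\kappa]$, where $\bar\kappa\le1$. Then
\[
e_1'=(1-\kappa_1)e_1+\kappa_1L(-e_2),\qquad -e_2'=(1-\kappa_2)(-e_2)+\kappa_2Le_1.
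\]
So $\min(e_1',-e_2')\ge(1-\bar\kappa\mu)\min(e_1,-e_2)>0$ in every round, and
\begin{equation}\label{eq:pair}
\|e^{(t)}\|_1\ge(1-\bar\kappa\mu)^t\ge\exp(-2\bar\kappa\mu t),
\end{equation}
because $\bar\kappa\mu\le1/2$. Taking $\bar\kappa=1$ gives $T^*\ge\frac1{2\mu}\ln\frac1\varepsilon$.

\emph{Dependence on $N$.} Let $N\ge3$, $n=\lfloor(N-1)/2\rfloor$ and $h=1/(2n)$. One OP has strategy set $[0,\frac12]$, constant best response $\frac12$ and opening offer $0$. Two groups of $n$ OPs each have strategy sets $[0,h]$ and opening offers $h$. The remaining OP, if there is one, has $S_i=\{0\}$.

A group with \emph{threshold} $a$ uses the best response $\Pi_{[0,h]}(h-(y-a)/2)$, which is admissible because $L\ge1/2$. Since $\beta-h\le\beta_{-i}\le\beta$, its members respond with $h$ whenever $\beta\le a$, and with $0$ whenever $\beta\ge a+3h$.

For $[a,a+6h]\subseteq[1,\frac54]$, consider the two games in which one group has threshold $a$ and the other has threshold $a+3h$. At the NE of either game, $\beta^*\le a+3h$. Otherwise the group with the lower threshold would contribute nothing, and we would have $\beta^*\le1$. So the group with the higher threshold contributes $\frac12$ in total, and the other group contributes $\beta^*-1\le\frac14$. It follows that $\|e^{(0)}\|_1\le1$ in both games, and that their equilibria are at $\ell_1$ distance at least $\frac12$.

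Fix a smoothing rule and an integer $T\ge0$ with $2^T\le n/12$. We generate the groups' responses in rounds $0,\dots,T-1$ while maintaining a closed interval $I$, initially $[1,\frac54]$. If the current pool size is at most the midpoint of $I$, all group members respond with $h$, and we keep the right half of $I$. Otherwise they respond with $0$, and we keep the left half.

After $T$ rounds, $I$ has length $2^{-T}/4\ge6h$. Choose $[a,a+6h]\subseteq I$. Both corresponding games produce exactly the generated responses, so the rule reaches the same $\bb^{(T)}$ in both. In one of them the error is at least $\frac14>\varepsilon$. Hence $T^*\ge\log_2(n/12)\ge\log_2((N-2)/24)$.

Since $T^*\ge1$, the two lower bounds together give $T^*=\Omega(\log N+\mu^{-1}\log(1/\varepsilon))$. Proposition~\ref{prop:fast} with $R=1$ gives the matching upper bound. This proves (a).

\emph{Part (b).} Constant parameters that converge throughout $\mathcal C_N(L)$ satisfy \eqref{eq:exact}. The two smallest values $\theta_i(\kappa_i)$ are then below $1/(N-1)$. Since $\theta_i(\kappa)\ge\kappa L/2\ge\kappa/4$, the two corresponding OPs have $\kappa_i<4/(N-1)\le1$. Under \eqref{eq:old} with $|J_i|=L$, every OP satisfies the same bound in every round. In both cases, apply \eqref{eq:pair} to two such OPs with $\bar\kappa=4/(N-1)$.

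\end{document}
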